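# Uniqueness and Non-Uniqueness for 2D Stokes Flows with a Small Density Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the stationary Stokes equations for a nonhomogeneous fluid in a simply connected plane domain under mixed boundary conditions, with the density a prescribed function of the stream function (Frolov formulation). We ask whether the flow is unique when the density differs from a constant by at most a small number $\varepsilon$. The profile may be steep or discontinuous on a set of streamlines of the constant-density flow, provided that these streamlines avoid the walls and carry only nondegenerate interior stagnation points. The saddles among these points determine a number $\Lambda\ge0$. For $\lambda>\Lambda$ and small $\varepsilon$, we prove uniqueness if there are no such saddles, if the truncated Hilbert transform of the profile is bounded by $1/\lambda$, or if its slope is at most $e^{1/(2\lambda\varepsilon)}$. Even without these conditions, any two solutions are within $e^{-1/(2\lambda\varepsilon)}$ of each other. If $\Lambda>0$ and the saddles lie on distinct levels inside this set, all three bounds are sharp. For constant viscosity, uniform gravity and a smooth in-flow, a boundary control produces this situation in every smooth simply connected domain. Consequently, the marginal function of the associated control problem can be discontinuous at arbitrarily small density contrast.

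## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded simply connected domain with boundary $\Gamma$ of class $C^1$. The slow steady motion of a nonhomogeneous incompressible fluid in $\Omega$ obeys

$$
\begin{cases}-\operatorname{div}[\mu \boldsymbol D(\mathbf u)]+\nabla\pi=\rho\mathbf f&\text{in }\Omega,\\ \mathbf u\cdot\nabla\rho=0,\qquad \operatorname{div}\mathbf u=0&\text{in }\Omega.\end{cases}\tag{1}
$$

The velocity $\mathbf u$, pressure $\pi$ and density $\rho$ are unknown. The viscosity $\mu(\mathbf x)$ and force $\mathbf f(\mathbf x)$ are given, and $\boldsymbol D(\mathbf u)=\frac12(\nabla\mathbf u+\nabla\mathbf u^\top)$.

We write $\Gamma=\overline\Gamma_1\cup\overline\Gamma_2\cup\overline\Gamma_3$, where the three parts are disjoint, $\Gamma_1$ is an open arc, and $\Gamma_2,\Gamma_3$ are finite unions of open arcs. The boundary conditions are

$$
\mathbf u=\mathbf u_{\mathbf g}\overset{\rm def}=\begin{cases}\mathbf u_0&\text{on }\Gamma_1,\\ \mathbf g&\text{on }\Gamma_2,\end{cases}\qquad \rho=\rho_0\ \text{ on }\Gamma_1,\tag{2}
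$$

$$
\mathbf u\cdot\mathbf n=0,\qquad[\mu\boldsymbol D(\mathbf u)\mathbf n+\alpha\mathbf u]_{\rm tang}=\mathbf 0\ \text{ on }\Gamma_3.\tag{3}
$$

Here $\mathbf n$ is the outward normal, $\mathbf u_0\cdot\mathbf n<0$, $\alpha\geq0$, and $\mathbf g$ is a boundary control. Following Baranovskii, Lenes, Mallea-Zepeda, Rodríguez and Vásquez [1], we call (1)–(3) problem NS-MBC.

Frolov [2] proposed seeking the density as $\rho=\eta(\psi)$, where $\psi$ is the stream function and the fixed profile $\eta$ agrees with the in-flow data. For the Navier–Stokes equations, he obtained solutions with Hölder continuous profiles. Santos [3] treated bounded profiles, and He and Liao [4] allowed the viscosity to depend on the density. The method has also been applied to boundary control [5] and to micropolar fluids [6].

Much less is known about uniqueness, which is explicitly left open in [6]. For NS-MBC, the only result known to us is [1, Theorem 2], which requires

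$$
\widehat C\,\|\eta'\|_{L^\infty}\|\mathbf f\|_{\mathbf L^2}<\inf\mu.\tag{4}
$$

This excludes a thin transition layer between two fluids, however close their densities are. The a priori estimates, in contrast, involve only $\sup\eta$. Moreover, the time-dependent Stokes-transport system in a closed container is uniquely solvable for all bounded densities [7]. This suggests the following question.

*Does a small density contrast make the steady flow unique?*

We show that the answer is governed by the saddle points of the constant-density flow. Suppose that $|\eta-\bar\rho|\le\varepsilon$ for a constant $\bar\rho$. Under the nondegeneracy hypotheses of Section 2.3, the saddles define a number $\Lambda\geq 0$. Without saddles, uniqueness holds for small $\varepsilon$, even if $\eta$ is discontinuous. If $\Lambda>0$ and the saddle levels are separated as in Theorem 3, we determine three quantities as $\varepsilon\to0$:

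- The bound on the Hilbert transform of $\eta$ that guarantees uniqueness is $(1+o(1))/\Lambda$.
- The bound on $|\eta'|$ that guarantees uniqueness is $\exp\frac{1+o(1)}{2\Lambda\varepsilon}$, compared with a constant in (4).
- The largest possible distance between two solutions is $\exp\left(-\frac{1+o(1)}{2\Lambda\varepsilon}\right)$.

The starting point is classical: near a saddle, the distribution of the values of a function of two variables has a logarithmic singularity (van Hove [8]). Integrating this logarithm against $\eta'$ gives the Hilbert transform of $\eta$. We prove that, after this term is removed, the linearized problem depends on the rough part of the profile only through its amplitude. Cross-shaped level sets also occur in the unstable free boundary problem $\Delta u=-\chi_{\{u>0\}}$; see Andersson and Weiss [9]. The number $\Lambda$ is the sign-real spectral radius, in the sense of Rump [10], of a matrix describing the interaction of the saddles.

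Section 2 fixes the setting and defines $\Lambda$. Section 3 contains the uniqueness and non-uniqueness theorems and an explicit example. In Section 4, we create a saddle by boundary control and deduce that the lower semi-continuity of the marginal function, proved in [1], cannot be improved to continuity. Appendix A lists the main symbols.

## 2. Preliminaries

### 2.1. Notation and Function Spaces

Throughout, $\mu$ and $\mathbf f$ are Lipschitz on $\overline\Omega$ and $\min\mu>0$. As in [1], let

$$
\mathbf H_\sigma=\{\mathbf v\in\mathbf H^1(\Omega):\operatorname{div}\mathbf v=0,\ \mathbf v\cdot\mathbf n=0\text{ on }\Gamma_3\},\qquad
\mathbf V_\sigma=\{\mathbf v\in\mathbf H_\sigma:\mathbf v=\mathbf 0\text{ on }\Gamma\setminus\Gamma_3\}.
$$

We assume that $\mathbf u_{\mathbf g}$ is the trace of an element of $\mathbf H_\sigma$. By Korn's inequality, the symmetric form

$$
a(\mathbf u,\mathbf v)\overset{\rm def}=\int_\Omega\mu\boldsymbol D(\mathbf u):\boldsymbol D(\mathbf v)+\alpha\int_{\Gamma_3}\mathbf u\cdot\mathbf v
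$$

is coercive on $\mathbf V_\sigma$. For $\mathbf k\in\mathbf L^{4/3}(\Omega)$, define $S\mathbf k\in\mathbf V_\sigma$ by $a(S\mathbf k,\mathbf v)=\int_\Omega\mathbf k\cdot\mathbf v$ for all $\mathbf v\in\mathbf V_\sigma$.

Put $\nabla^\perp=(\partial_2,-\partial_1)$. The stream function $N\mathbf u\in H^2(\Omega)$ satisfies $\nabla^\perp N\mathbf u=\mathbf u$ and vanishes at a fixed point of $\overline\Gamma_1$. We set

$$
X\overset{\rm def}=N\mathbf V_\sigma,\qquad Y\overset{\rm def}=W^{1,4}_0(\Omega),\qquad\|w\|_Y\overset{\rm def}=\|\nabla w\|_{\mathbf L^4},\qquad \mathcal Aq\overset{\rm def}=NS(q\mathbf f).
$$

The space $X$ is closed in $H^2(\Omega)$ and compactly embedded in $Y$. We often use that $W^{1,4}$ is an algebra embedded in $C^{0,1/2}$.

The truncated Hilbert transform is

$$
\mathcal HZ(s)\overset{\rm def}=\int_0^1\frac{Z(s+t)-Z(s-t)}{t}\,dt.
$$

It is a convolution with a compactly supported distribution. Hence it is defined, as a distribution, for every bounded $Z$, and it commutes with mollification.

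Constants $C$ and $c$ may depend on the fixed data, but not on $\varepsilon$, the density profile or a mollification parameter.

### 2.2. Weak Solutions

Fix $\bar\rho>0$ and write $\eta=\bar\rho+\zeta$, where $\zeta$ is a Borel function with $\sup|\zeta|<\bar\rho$.

**Definition 1** (Weak solution). *A weak solution of NS-MBC with profile $\zeta$ is a pair $(\mathbf u,\rho)$ such that $\mathbf u\in\mathbf H_\sigma$, $\mathbf u=\mathbf u_{\mathbf g}$ on $\Gamma\setminus\Gamma_3$, $\rho=\eta(N\mathbf u)$, and*

$$
a(\mathbf u,\mathbf v)=\int_\Omega\rho\,\mathbf f\cdot\mathbf v,\qquad\forall\mathbf v\in\mathbf V_\sigma.
$$

The trace of $N\mathbf u$ is determined by $\mathbf u_{\mathbf g}$ and is strictly monotone on $\Gamma_1$. Thus prescribing $\rho_0$ amounts to prescribing $\eta$ on an interval. For continuous $\eta$, we recover [1, Definition 1]. Uniqueness always refers to a fixed profile, so the solutions being compared have the same density on all of $\Gamma$.

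Let $\mathbf u^0$ be the solution for $\zeta=0$, and let $\psi^0=N\mathbf u^0$. Weak solutions correspond, through $N\mathbf u=\psi^0+w$, to fixed points of

$$
T_\zeta w\overset{\rm def}=\mathcal A\big(\zeta(\psi^0+w)\big),\qquad w\in Y.\tag{5}
$$

**Lemma 1.** *Let $\mathbf x$ be a point of $\Omega$, or a point of $\Gamma\setminus\overline\Gamma_3$ near which $\Gamma$ is smooth. On a neighborhood $U$ of $\mathbf x$ in $\overline\Omega$,*

$$
\|S\mathbf k\|_{\mathbf W^{2,p}(U)}\le C\|\mathbf k\|_{\mathbf L^p(\Omega)},\qquad p\in\{4/3,4\}.
$$

*Moreover, $\psi^0\in W^{3,4}(U)$, provided in the boundary case that $\mathbf u_{\mathbf g}$ is smooth near $\mathbf x$.*

**Proof.** Let $\mathbf v=S\mathbf k$, let $\pi$ be its pressure with mean zero, and put $q=2\pi/\mu$. Then $\|\mathbf v\|_{\mathbf H^1}+\|q\|_{L^2}\le C\|\mathbf k\|_{\mathbf L^{4/3}}$ and

$$
-\Delta\mathbf v+\nabla q=\mu^{-1}\big(2\mathbf k+2\boldsymbol D(\mathbf v)\nabla\mu-q\nabla\mu\big).
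$$

The local Stokes estimates hold in the interior and near a smooth Dirichlet boundary [11, Sections IV.4 and IV.5]. They bound $(\mathbf v,q)$ in $\mathbf W^{2,p}\times W^{1,p}$ by the $\mathbf L^p$-norm of the right-hand side and the $\mathbf W^{1,p}\times L^p$-norm of $(\mathbf v,q)$ on a larger neighborhood. This settles $p=4/3$.

For $p=4$, apply these estimates first with exponent $2$. This gives $\nabla\mathbf v,q\in L^4$ locally, and we then apply them with exponent $4$. The same argument works for $\mathbf u^0$, whose Dirichlet data are locally smooth. □

### 2.3. Stagnation Points and the Number Λ

Fix a closed set $J\subset\mathbb R$ of levels at which the profile may be rough. Define

$$
\mathcal Z_\varepsilon\overset{\rm def}=\{\zeta:\mathbb R\to[-\varepsilon,\varepsilon]\text{ Borel}:\ \zeta\text{ is }\varepsilon\text{-Lipschitz on each component of }\mathbb R\setminus J\},
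$$

$$
K\overset{\rm def}=\{\mathbf x\in\operatorname{supp}\mathbf f:\psi^0(\mathbf x)\in J\}.
$$

In the rest of this section and in Section 3, we assume:

- **(H1)** $K\cap\overline\Gamma_3=\varnothing$. Near each point of $K\cap\Gamma$, both $\Gamma$ and $\mathbf u_{\mathbf g}$ are smooth, and $\mathbf u_{\mathbf g}\ne\mathbf 0$.
- **(H2)** All critical points of $\psi^0$ in $K\cap\Omega$ are nondegenerate.

For a force supported inside $\Omega$, (H1) is automatic, even with $J=\mathbb R$. For gravity, a typical choice of $J$ describes a layer of streamlines away from the walls.

The set $K$ contains finitely many critical points. Denote its saddles by $\mathbf y_1,\dots,\mathbf y_m$, and put

$$
s_j=\psi^0(\mathbf y_j),\qquad d_j=|\det\nabla^2\psi^0(\mathbf y_j)|^{1/2}.
$$

Cover $K$ by finitely many Lipschitz neighborhoods $U_1,\dots,U_L$ from Lemma 1, chosen as follows. Each critical point in $K$ is the center of a disc $U_l$ on which $\nabla^2\psi^0$ is close to its central value. These discs have disjoint closures, and $\nabla\psi^0\neq\mathbf 0$ on the closures of the remaining $U_l$. Set

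$$
[w]\overset{\rm def}=\|w\|_{H^2(\Omega)}+\sum_l\|w\|_{W^{3,4}(U_l)}.
$$

Lemma 1 gives $[\mathcal Aq]\le C_0\|q\|_{L^\infty}$. For $\zeta\in\mathcal Z_\varepsilon$, the map $T_\zeta$ therefore takes values in

$$
B\overset{\rm def}=\{w\in X:[w]\le C_0\varepsilon\},
$$

which is a compact convex subset of $Y$.

Suppose that $[\psi-\psi^0]\le r\le r_0$, with $r_0$ small. Then $\psi$ has exactly one critical point in each of the discs above, of the same type as its center. Its gradient is bounded away from zero on the remaining $U_l$. We write $\mathbf y_j(\psi),s_j(\psi),d_j(\psi)$ for the perturbed quantities. The embedding $W^{3,4}\subset C^{2,1/2}$ and the implicit function theorem give

$$
|\mathbf y_j(\psi)-\mathbf y_j|\le Cr,\qquad|d_j(\psi)-d_j|\le Cr^{1/2},\qquad \frac d{dt}s_j(\psi+tw)=w\big(\mathbf y_j(\psi+tw)\big).\tag{6}
$$

In particular, $|s_j(\psi_1)-s_j(\psi_2)|\le\|\psi_1-\psi_2\|_{L^\infty}$ for two such functions.

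For $\ell\in Y'$, define $\mathbf v_\ell\in\mathbf V_\sigma$ by $a(\mathbf v_\ell,\mathbf v)=\ell(N\mathbf v)$. By the Hahn–Banach theorem, $\ell(w)=\int_\Omega\mathbf k\cdot\nabla^\perp w$ with $\|\mathbf k\|_{\mathbf L^{4/3}}=\|\ell\|$, so $\mathbf v_\ell=S\mathbf k$. The symmetry of $a$, Lemma 1 and the embedding $W^{2,4/3}\subset W^{1,4}$ yield

$$
\ell(\mathcal Aq)=\int_\Omega q\,\mathbf f\cdot\mathbf v_\ell,\qquad\|\mathbf v_\ell\|_{\mathbf H^1(\Omega)}+\sum_l\|\mathbf v_\ell\|_{\mathbf W^{1,4}(U_l)}\le C\|\ell\|.\tag{7}
$$

Since $Y$ is reflexive, there are functions $E_j\in Y$ such that

$$
\ell(E_j)=\frac2{d_j}\,\mathbf f(\mathbf y_j)\cdot\mathbf v_\ell(\mathbf y_j),\qquad\forall\ell\in Y'.\tag{8}
$$

Thus $E_j$ is the stream function generated by the point force $2\mathbf f(\mathbf y_j)/d_j$ applied at $\mathbf y_j$.

**Definition 2** (Interaction number). *Let $\kappa=(E_j(\mathbf y_i))_{i,j=1}^m$, and write $|h|=\max_j|h_j|$ for $h\in\mathbb R^m$. Define $\Lambda$ by*

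$$
\Lambda^{-1}\overset{\rm def}=\min\{|h|:\det(I-\kappa\operatorname{diag}h)=0\}.
$$

*If $m=0$ or the determinant never vanishes, put $\Lambda=0$.*

We have $\Lambda\ge\max_j|\kappa_{jj}|$, with equality if $m=1$. To compute the diagonal entries, let $\mathbf v_{\mathbf y}$ be the field $\mathbf v_\ell$ for $\ell(w)=w(\mathbf y)$. The Green function $G(\mathbf y,\mathbf x)=(N\mathbf v_{\mathbf y})(\mathbf x)=a(\mathbf v_{\mathbf x},\mathbf v_{\mathbf y})$ is symmetric. Evaluation at $\mathbf y$ depends continuously on $\mathbf y$ in $Y'$, so Lemma 1 gives $G\in C^1(\Omega\times\Omega)$. Consequently,

$$
\kappa_{jj}=\frac{\mathbf f(\mathbf y_j)\cdot\nabla^\perp R(\mathbf y_j)}{d_j},\qquad R(\mathbf y)\overset{\rm def}=G(\mathbf y,\mathbf y)=\sup_{\mathbf v\in\mathbf V_\sigma\setminus\{\mathbf 0\}}\frac{|N\mathbf v(\mathbf y)|^2}{a(\mathbf v,\mathbf v)}.\tag{9}
$$

Finally, introduce the finite-rank operators

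$$
P_hw\overset{\rm def}=\sum_{j=1}^m h_j\,w(\mathbf y_j)E_j.
$$

On $Y$, the nonzero eigenvalues of $P_h$ are those of $\kappa\operatorname{diag}h$, with the same algebraic multiplicities. By compactness of the cube,

$$
\sup_{|h|\le1/\lambda}\|(I-P_h)^{-1}\|_{\mathcal L(Y)}<\infty\qquad\text{for every }\lambda>\Lambda.\tag{10}
$$

## 3. Uniqueness and Non-Uniqueness of Weak Solutions

### 3.1. Linearization near Stagnation Points

The essential feature of the next lemma is that its error term contains no derivative of $Z$.

**Lemma 2.** *Let $[\psi-\psi^0]\le r_0$, let $Z\in C^1(\mathbb R)$ be bounded, and let $F\in W^{1,4}(U_l)$. If $U_l$ is the disc centered at $\mathbf y_j$, then*

$$
\left|\int_{U_l}Z'(\psi)F-\frac{2}{d_j(\psi)}\,\mathcal HZ(s_j(\psi))\,F(\mathbf y_j(\psi))\right|\le C\|Z\|_{L^\infty}\|F\|_{W^{1,4}(U_l)}.\tag{11}
$$

*For every other $U_l$, the same estimate holds without the term containing $\mathcal HZ$.*

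**Proof.** We call a term *admissible* if it is bounded by the right-hand side of (11).

*No critical point.* Where $|\nabla\psi|\ge c$, the field $\mathbf b=\nabla\psi/|\nabla\psi|^2$ is bounded in $C^1$, and $Z'(\psi)=\mathbf b\cdot\nabla(Z(\psi))$. Integration by parts shows that the integral is admissible.

In the other two cases, we may therefore use a cut-off and assume that $F$ is supported in a small disc of fixed radius about the critical point of $\psi$. We take this point as the origin and put $s=\psi(0)$.

*An extremum.* In polar coordinates $(\tau,\phi)$, we have $|\partial_\tau\psi|\ge c\tau$ and $|\partial_\tau\psi-\tau\partial_\tau^2\psi|\le C\tau^{3/2}$. Thus $b=\tau/\partial_\tau\psi$ is bounded and $|\partial_\tau b|\le C\tau^{-1/2}$. Integration by parts in $\tau$ gives

$$
\left|\int Z'(\psi)F\right|=\left|\iint\partial_\tau(Z(\psi))\,bF\,d\tau\,d\phi\right|\le C\|Z\|_{L^\infty}\left(\|F\|_{L^\infty}+\int\frac{|\nabla F|}{|\mathbf x|}\,d\mathbf x\right).
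$$

This is admissible because $|\mathbf x|^{-1}\in L^{4/3}_{\rm loc}$.

*A saddle.* Put $d=d_j(\psi)$. After an area-preserving linear change of variables, uniformly bounded together with its inverse,

$$
\psi(z)=s+dz_1z_2+e(z),\qquad|\nabla^ke(z)|\le C|z|^{5/2-k}\quad(k=0,1,2).
$$

We may assume that $F$ is supported in the square $|z_1|,|z_2|<\tau_0$, with $\tau_0$ small and fixed. The diagonals divide this square into four triangles. In the triangle $Q=\{|z_2|<z_1<\tau_0\}$,

$$
\partial_2\psi=dz_1\big(1+O(z_1^{1/2})\big),\qquad\partial_2^2\psi=O(z_1^{1/2}).
$$

Integrating by parts in $z_2$, we obtain

$$
\int_QZ'(\psi)F=\int_0^{\tau_0}\left[\frac{Z(\psi)F}{\partial_2\psi}\right]_{z_2=-z_1}^{z_2=z_1}dz_1-\int_QZ(\psi)\,\partial_2\!\left(\frac F{\partial_2\psi}\right).
$$

The last integral is admissible, since $|\partial_2(F/\partial_2\psi)|\le C(|\nabla F||z|^{-1}+|F||z|^{-3/2})$. In the bracket, $F/\partial_2\psi$ differs from $F(0)/(dz_1)$ by at most $C\|F\|_{W^{1,4}}z_1^{-1/2}$. Up to admissible terms, the integral over $Q$ is therefore

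$$
\frac{F(0)}d\int_0^{\tau_0}\big[Z(s+t_+(\tau))-Z(s-t_-(\tau))\big]\frac{d\tau}\tau,\qquad t_\pm(\tau)\overset{\rm def}=\pm\big(\psi(\tau,\pm\tau)-s\big).
$$

The functions $t_\pm$ are increasing and satisfy $1/\tau=t_\pm'/(2t_\pm)+O(\tau^{-1/2})$. Also, $t_\pm(\tau_0)$ lies between two fixed positive constants. Hence

$$
\int_0^{\tau_0}\big[Z(s\pm t_\pm(\tau))-Z(s)\big]\frac{d\tau}\tau=\frac12\int_0^1\big[Z(s\pm t)-Z(s)\big]\frac{dt}t+O(\|Z\|_{L^\infty}).
$$

So $Q$ contributes $F(0)\mathcal HZ(s)/(2d)$ plus admissible terms. The maps $z\mapsto-z$ and $(z_1,z_2)\mapsto(z_2,z_1)$ preserve $z_1z_2$, so each of the other three triangles has the same main contribution. This proves (11). □

Choose smooth functions $\xi_l$ supported in $U_l$ whose sum is $1$ near $K$, and put $\xi_0=1-\sum_{l\ge1}\xi_l$. There is $\gamma\in(0,1/2)$ such that $\operatorname{dist}(\psi^0,J)\ge2\gamma$ on $\operatorname{supp}(\xi_0\mathbf f)$. After decreasing $r_0$, we have $\operatorname{dist}(\psi,J)\ge\gamma$ there whenever $[\psi-\psi^0]\le r_0$. Define

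$$
\|Z\|_\sharp\overset{\rm def}=\sup|Z|+\sup\{|Z'(t)|:\operatorname{dist}(t,J)\ge\gamma\},
$$

where a supremum over the empty set is zero.

**Lemma 3.** *Let $[\psi-\psi^0]\le r\le r_0$, let $Z\in C^1(\mathbb R)$ with $\|Z\|_\sharp<\infty$, and put $h_j=\mathcal HZ(s_j(\psi))$. For every $w\in W^{1,4}(\Omega)$,*

$$
\|\mathcal A(Z'(\psi)w)-P_hw\|_Y\le C\big(\|Z\|_\sharp+r^{1/2}|h|\big)\|w\|_{W^{1,4}}.\tag{12}
$$

**Proof.** Let $\ell\in Y'$ have norm one. By (7),

$$
\ell\big(\mathcal A(Z'(\psi)w)\big)=\sum_{l=0}^L\int_\Omega Z'(\psi)F_l,\qquad F_l=\xi_lw\,\mathbf f\cdot\mathbf v_\ell.
$$

The term with $l=0$ is at most $C\|Z\|_\sharp\|w\|_{L^\infty}$. For $l\ge1$, we have $\|F_l\|_{W^{1,4}(U_l)}\le C\|w\|_{W^{1,4}}$, and Lemma 2 applies.

In each saddle term, replace $\mathbf y_j(\psi)$ and $d_j(\psi)$ by $\mathbf y_j$ and $d_j$. By (6), the error is at most $Cr^{1/2}|h|\|w\|_{W^{1,4}}$. The corresponding $\xi_l$ equals $1$ at $\mathbf y_j$, so by (8) the resulting terms add up to $\ell(P_hw)$. Taking the supremum over $\ell$ gives (12). □

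We mainly use (12) in an integrated form. Suppose that $[\psi_i-\psi^0]\le C\varepsilon$ for $i=1,2$, that $\|Z\|_\sharp\le2\varepsilon$, and that $\|\mathcal HZ\|_{L^\infty}\le1/\lambda$. Put $w=\psi_1-\psi_2$. Integration along the segment from $\psi_2$ to $\psi_1$ gives

$$
\|\mathcal A(Z(\psi_1)-Z(\psi_2))-P_{\bar h}w\|_Y\le C_\lambda\varepsilon^{1/2}\|w\|_{W^{1,4}},\qquad\bar h_j=\int_0^1\mathcal HZ\big(s_j(\psi_2+tw)\big)\,dt.\tag{13}
$$

If $m=0$, no bound on $\mathcal HZ$ is needed.

Let $\zeta_\delta=\zeta*\omega_\delta$, where $\omega_\delta$ is a standard even nonnegative mollifier supported in $[-\delta,\delta]$.

**Lemma 4.** *Let $\zeta\in\mathcal Z_\varepsilon$, $0<\delta<\gamma$ and $[\psi-\psi^0]\le r_0$. Then*

$$
\|\zeta_\delta\|_\sharp\le2\varepsilon,\qquad\|\mathcal H\zeta_\delta\|_{L^\infty}\le2\varepsilon\log\frac1\delta+C\varepsilon,\tag{14}
$$

$$
\|\mathcal A(\zeta(\psi)-\zeta_\delta(\psi))\|_Y\le C\varepsilon\delta\log\frac1\delta.\tag{15}
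$$

**Proof.** The first bound follows from the definition of $\mathcal Z_\varepsilon$. For the second, split the integral defining $\mathcal H$ at $t=\delta$. Use $|\zeta_\delta'|\le C\varepsilon/\delta$ on the first part and $|\zeta_\delta|\le\varepsilon$ on the second.

For $0<\nu<\delta$, put

$$
Z=\zeta*k,\qquad k(t)=\int_{-\infty}^t(\omega_\nu-\omega_\delta).
$$

The function $k$ is supported in $[-\delta,\delta]$ and bounded by $1$. Therefore $|Z|\le2\varepsilon\delta$, while $Z'=\zeta_\nu-\zeta_\delta$ is bounded by $2\varepsilon$. At distance at least $\gamma$ from $J$, we also have $|Z'|\le2\varepsilon\delta$. It follows that

$$
\|Z\|_\sharp\le4\varepsilon\delta,\qquad|\mathcal HZ|\le\int_0^14\varepsilon\min\{t,\delta\}\frac{dt}t\le C\varepsilon\delta\log\frac1\delta.
$$

Lemma 3 with $w=1$ gives (15) with $\zeta_\nu$ in place of $\zeta$.

Now let $\nu\to0$. On each $U_l$, we have $\nabla\psi\ne\mathbf 0$ almost everywhere, so preimages of null sets under $\psi$ are null there. On the rest of $\operatorname{supp}\mathbf f$, the values of $\psi$ are continuity points of $\zeta$. Thus $\zeta_\nu(\psi)\mathbf f\to\zeta(\psi)\mathbf f$ boundedly almost everywhere, and (15) follows. □

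### 3.2. Uniqueness and Exponential Closeness

**Theorem 1** (Uniqueness). *Assume (H1) and (H2), and let $\lambda>\Lambda$. There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and every $\zeta\in\mathcal Z_\varepsilon$, problem NS-MBC has a weak solution. This solution is unique in each of the following cases:*

- *(i) $m=0$;*
- *(ii) $\|\mathcal H\zeta\|_{L^\infty}\le1/\lambda$;*
- *(iii) $\zeta$ is Lipschitz and $\|\zeta'\|_{L^\infty}\le e^{1/(2\lambda\varepsilon)}$.*

**Proof.** By (15), the map $T_\zeta:B\to B$ is a uniform limit of the continuous maps $T_{\zeta_\delta}$. Schauder's theorem gives a fixed point.

Let $\psi_1,\psi_2$ be the stream functions of two solutions, and put $w=\psi_1-\psi_2$. Suppose that $m=0$ or $\|\mathcal H\zeta_\delta\|_{L^\infty}\le1/\lambda$. Apply (13) with $Z=\zeta_\delta$, and apply (15) to each $\psi_i$. We obtain

$$
\|(I-P_{\bar h})w\|_Y\le C_\lambda\varepsilon^{1/2}\|w\|_Y+C\varepsilon\delta\log\frac1\delta,\qquad|\bar h|\le1/\lambda.
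$$

By (10), the first term on the right can be absorbed when $\varepsilon$ is small. Hence

$$
\|\psi_1-\psi_2\|_Y\le C_\lambda\,\varepsilon\delta\log\frac1\delta.\tag{16}
$$

In cases (i) and (ii), this holds for all small $\delta$, since $\mathcal H\zeta_\delta=(\mathcal H\zeta)*\omega_\delta$. Thus $\psi_1=\psi_2$.

In case (iii), put $M=e^{1/(2\lambda\varepsilon)}$. Then

$$
|\mathcal H\zeta|\le2\int_0^1\min\{Mt,\varepsilon\}\frac{dt}t=2\varepsilon\left(1+\log\frac M\varepsilon\right)=\frac1\lambda+o(1).
$$

We conclude by applying (ii) with a number $\lambda'\in(\Lambda,\lambda)$. □

**Theorem 2** (Exponential closeness). *Assume (H1) and (H2), and let $\lambda>\Lambda$. For all sufficiently small $\varepsilon$ and every $\zeta\in\mathcal Z_\varepsilon$, any two weak solutions satisfy*

$$
\|\mathbf u_1-\mathbf u_2\|_{\mathbf L^4}\le e^{-1/(2\lambda\varepsilon)}.
$$

**Proof.** Choose $\Lambda<\lambda''<\lambda'<\lambda$ and put $\delta=e^{-1/(2\lambda'\varepsilon)}$. By (14), $\|\mathcal H\zeta_\delta\|_{L^\infty}\le1/\lambda''$ for small $\varepsilon$. Estimate (16), with $\lambda''$ in place of $\lambda$, gives $\|\mathbf u_1-\mathbf u_2\|_{\mathbf L^4}\le C\delta\le e^{-1/(2\lambda\varepsilon)}$. □

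### 3.3. Non-Uniqueness

We now give conditions under which $\Lambda$ cannot be replaced by a smaller number in Theorem 1(ii), Theorem 1(iii) or Theorem 2.

**Theorem 3** (Non-uniqueness). *Assume (H1) and (H2). Suppose that $s_1,\dots,s_m$ are distinct interior points of $J$, and let $0<\lambda<\Lambda$. For every sufficiently small $\varepsilon$, there is a smooth profile $Z\in\mathcal Z_\varepsilon$ with*

$$
\|\mathcal HZ\|_{L^\infty}\le1/\lambda,\qquad\|Z'\|_{L^\infty}\le e^{1/(2\lambda\varepsilon)},\tag{17}
$$

*for which NS-MBC has two weak solutions satisfying*

$$
\|\mathbf u_1-\mathbf u_2\|_{\mathbf L^4}\ge e^{-1/(2\lambda\varepsilon)}.\tag{18}
$$

*If $m=1$, two solutions satisfying (18) also exist for a two-fluid profile $\zeta(t)=\pm\varepsilon\operatorname{sgn}(t-b)$, with a suitable sign and $b=s_1+O(\varepsilon)$.*

**Proof.** *Step 1: choice of signs.* Fix $\lambda'\in(\lambda,\Lambda)$. The polynomial $p(h)=\det(I-\kappa\operatorname{diag}h)$ is affine in each variable, hence harmonic. It equals $1$ at the origin and vanishes at an interior point of the cube $|h|\le1/\lambda'$. By the strong minimum principle, its minimum over this cube is negative. Since $p$ is affine in each variable, the minimum is attained at a vertex. Thus

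$$
p(h^*)<0\qquad\text{for some }h^*=\sigma/\lambda',\quad\sigma\in\{-1,1\}^m.\tag{19}
$$

*Step 2: placing the layers on the saddles.* Choose $\tau>0$ so that the intervals $[s_j-3\tau,s_j+3\tau]$ are disjoint and contained in $J$. Let $\vartheta:\mathbb R\to[0,1]$ be a smooth cut-off supported in $[-\tau,\tau]$ and equal to $1$ near zero. If $m=1$, take $\vartheta\equiv1$ instead. For $|b_j-s_j|\le\tau$, put

$$
\zeta^b(t)=\varepsilon\sum_j\sigma_j\operatorname{sgn}(t-b_j)\,\vartheta(t-b_j),\qquad\delta=e^{-1/(2\lambda'\varepsilon)}.
$$

For small $\varepsilon$, both $\zeta^b$ and $\zeta^b_\delta$ belong to $\mathcal Z_\varepsilon$. By (6), the map

$$
w\longmapsto\mathcal A\big(\zeta_\delta^{b(w)}(\psi^0+w)\big),\qquad b_j(w)=s_j(\psi^0+w),
$$

is continuous from $B$ to $B$. Let $w_*$ be a fixed point, and set $b=b(w_*)$, $\zeta=\zeta^b$ and $Z=\zeta_\delta$. Then $T_Zw_*=w_*$, and the $j$th saddle of this solution lies exactly on the level $b_j=s_j+O(\varepsilon)$. The bounds (17) follow from (14) and $|Z'|\le C\varepsilon/\delta$.

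*Step 3: the index of $w_*$.* Fix $M>0$ and suppose that $|s-b_j|\le M\delta$. For $(M+1)\delta<t<c$, we have $Z(s+t)-Z(s-t)=2\varepsilon\sigma_j$. The other values of $t$ contribute $O_M(\varepsilon)$ to $\mathcal HZ(s)$. Hence

$$
\mathcal HZ(s)=2\varepsilon\sigma_j\log\frac1\delta+O_M(\varepsilon)=h_j^*+O_M(\varepsilon).\tag{20}
$$

Let $\mathcal O=\{w\in Y:\|w-w_*\|_Y<M\delta\}$ and $c_*=\frac12\|(I-P_{h^*})^{-1}\|^{-1}$. For $w\in B\cap\overline{\mathcal O}$, the saddle levels along the segment from $w_*$ to $w$ stay within $CM\delta$ of the numbers $b_j$. Thus (13) and (20) give, for $\varepsilon$ small depending on $M$,

$$
\|w-T_Zw\|_Y\ge c_*\|w-w_*\|_Y,\qquad\forall w\in B\cap\overline{\mathcal O}.\tag{21}
$$

All fixed points of $T_Z$ lie in $B$, so $w_*$ is the only one in $\overline{\mathcal O}$.

The map $T_Z$ is compact and continuously differentiable on $Y$. By Lemma 3 and (20), $T_Z'(w_*)\to P_{h^*}$ in norm as $\varepsilon\to0$. The Leray–Schauder index formula and (19) yield

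$$
\deg(I-T_Z,\mathcal O,0)=\operatorname{sgn}p(h^*)=-1.
$$

*Step 4: a second solution.* We use the fixed point index on the compact convex set $B$ [12, Theorem 11.1]. It is additive and homotopy invariant, and it equals $1$ on all of $B$. Since $T_Z(Y)\subset B$, the index of $T_Z$ on $B\cap\mathcal O$ equals the degree just computed.

By (15), $\|T_\zeta w-T_Zw\|_Y\le C_1\delta$ on $B$, with $C_1>0$ independent of $M$ and $\varepsilon$. Choose $M=3C_1/c_*$. By (21), every fixed point of $tT_\zeta+(1-t)T_Z$ in $B\cap\overline{\mathcal O}$, for $0\le t\le1$, lies within $M\delta/3$ of $w_*$. Therefore both $T_Z$ and $T_\zeta$ have index $-1$ on $B\cap\mathcal O$.

Each of these maps thus has one fixed point within $M\delta/3$ of $w_*$ and another outside $\mathcal O$. Their distance is at least $2M\delta/3$, which implies (18) for small $\varepsilon$. □

**Example 1.** Let $\Omega$ be the unit disc, let $\mu$ be constant, and let $\mathbf f=(0,-f_0)$ with $f_0>0$. Take $\Gamma_1=\Gamma\cap\{x_1>3/5\}$, $\Gamma_2=\Gamma\cap\{x_1<3/5\}$ and $\Gamma_3=\varnothing$. Prescribe the boundary velocity of the biharmonic polynomial

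$$
\psi^0=x_2\left[\left(x_1-\tfrac35\right)^2-\tfrac{16}{25}+\tfrac13x_2^2\right],
$$

and normalize $N$ at $(1,0)$. On $\Gamma$, we have $\mathbf u^0=-(x_1-\frac35)(\frac65,2x_2)$, so $\Gamma_1$ is an in-flow arc.

The critical points of $\psi^0$ in $\overline\Omega$ are the saddle $\mathbf y_1=(-\frac15,0)$, with $s_1=0$ and $d_1=\frac85$, and the endpoints $(\frac35,\pm\frac45)$ of $\Gamma_1$, where $|\psi^0|=\frac{128}{375}$. Hence (H1) and (H2) hold with $J=[-\frac14,\frac14]$. Boggio's formula [13, Section 2.6] gives $R(\mathbf y)=(1-|\mathbf y|^2)^2/(8\pi\mu)$, and (9) yields

$$
\Lambda=\frac{3f_0}{50\pi\mu}.
$$

Here Lemma 1 applies on all of $\overline\Omega$, so for small $\varepsilon$ every solution $\psi$ is close to $\psi^0$ in $C^2(\overline\Omega)$. The two boundary critical points are nondegenerate and are fixed by the boundary data. The only interior critical point of $\psi$ is therefore a saddle, and there are no closed streamlines. In particular, the non-uniqueness is not caused by an arbitrary assignment of the density inside an eddy.

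## 4. Boundary Control Problem

In this section, $\Gamma$ is smooth, $\Gamma_2\ne\varnothing$, $\mu$ is constant, and $\mathbf f\ne\mathbf 0$ is constant. The in-flow $\mathbf u_0$ is smooth on $\Gamma_1$, and its extension by zero belongs to $\mathbf H^{1/2}(\Gamma)$. We do not assume (H1) or (H2).

### 4.1. Controls That Destroy Uniqueness

Let $\xi\in C_c^\infty(\mathbb R^2)$ have support meeting $\Gamma$ only in $\Gamma_2$. Define $\chi_\xi\in\xi+X$ by $a(\nabla^\perp\chi_\xi,\mathbf v)=0$ for all $\mathbf v\in\mathbf V_\sigma$. Adding $\nabla^\perp\xi$ to the control adds $\chi_\xi$ to $\psi^0$.

The next lemma uses the classical duality between approximation and unique continuation [14].

**Lemma 5.** *Let $\Gamma'$ be an open subarc of $\Gamma_2$, and let $\mathbf y,\mathbf y'\in\Omega$ be distinct. The second-order Taylor polynomials of $\chi_\xi$ at $\mathbf y$ and $\mathbf y'$ can be prescribed arbitrarily, with $\Gamma\cap\operatorname{supp}\xi\subset\Gamma'$.*

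**Proof.** Let $Q\subset\Omega$ be the union of two small disjoint closed discs centered at these points. Suppose that $q\in L^2(Q)$ is orthogonal to all such $\chi_\xi$. Define $\varphi\in X$ by $a(\nabla^\perp\varphi,\nabla^\perp w)=\int_Qqw$ for $w\in X$. If $\xi$ is supported in a small disc centered on $\Gamma'$ and disjoint from $Q$, then

$$
a(\nabla^\perp\varphi,\nabla^\perp\xi)=-a\big(\nabla^\perp\varphi,\nabla^\perp(\chi_\xi-\xi)\big)=-\int_Qq\chi_\xi=0.
$$

Thus the extension of $\varphi$ by zero is biharmonic across $\Gamma'$. By analyticity, $\varphi$ vanishes on the connected set $\Omega\setminus Q$. It follows that $q=\frac\mu2\Delta^2\varphi$ is orthogonal to every function that is a quadratic polynomial on each disc.

Such functions therefore lie in the $L^2(Q)$-closure of the $\chi_\xi$. By interior estimates for biharmonic functions, the attainable pairs of Taylor polynomials are dense. They form a subspace of a finite-dimensional space, so every pair is attained. □

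**Theorem 4** (Realization by a control). *Under the assumptions of this section, there are a smooth control $\mathbf g$, compactly supported in $\Gamma_2$, and a closed interval $J\subset\psi^0(\Gamma_1)$ such that (H1) and (H2) hold, $m=1$, $s_1\in\operatorname{int}J$ and $\Lambda>0$. For this control and every sufficiently small $\varepsilon$, Theorem 3 gives non-uniqueness for a smooth profile and for a two-fluid profile.*

**Proof.** By (9), $R$ is positive in $\Omega$ and tends to zero at $\Gamma$. It is therefore nonconstant on a chord perpendicular to $\mathbf f$. Choose $\mathbf y\in\Omega$ with $\mathbf f\cdot\nabla^\perp R(\mathbf y)\neq0$.

Start with any smooth compactly supported control that balances the flux of $\mathbf u_0$. The constant-density stream function takes finitely many values on $\Gamma\setminus(\Gamma_1\cup\Gamma_2)$. Choose a different value $s$ from its range on $\Gamma_1$, which is an open interval. Adding $\chi_\xi$ changes neither that finite set nor this range. By Lemma 5, we can arrange that the stream function $\psi$ satisfies

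$$
\psi(\mathbf y)=s,\qquad\nabla\psi(\mathbf y)=\mathbf 0,\qquad\det\nabla^2\psi(\mathbf y)<0.
$$

It remains to remove the other critical points on the level $s$. Since $\nabla\psi\ne\mathbf 0$ on $\Gamma_1$, they form a compact set $\Sigma\subset(\Omega\cup\Gamma_2)\setminus\{\mathbf y\}$.

Let $W$ consist of the functions $\chi_\xi$ whose value and gradient vanish at $\mathbf y$. For each $\mathbf x\in\Sigma$, the map $\chi\mapsto(\chi(\mathbf x),\nabla\chi(\mathbf x))$ takes $W$ onto $\mathbb R^3$. For $\mathbf x\in\Omega$, this follows from Lemma 5. For $\mathbf x\in\Gamma_2$, prescribe the value and gradient directly through $\xi$. Then correct them at $\mathbf y$ by Lemma 5, using an arc $\Gamma'$ away from $\mathbf x$.

By compactness, there are $\chi_1,\dots,\chi_n\in W$ whose values and gradients span $\mathbb R^3$ at every point of a neighborhood $\mathcal U$ of $\Sigma$ in $\overline\Omega$. Put $\psi_p=\psi+\sum_i p_i\chi_i$. The equations

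$$
\psi_p(\mathbf x)=s,\qquad\nabla\psi_p(\mathbf x)=\mathbf 0\tag{22}
$$

define $C^1$ manifolds of dimension at most $n-1$ in $(\mathcal U\cap\Omega)\times\mathbb R^n$ and $(\mathcal U\cap\Gamma_2)\times\mathbb R^n$. Their projections to $\mathbb R^n$ have measure zero. For small $p$, the only solution of (22) outside $\mathcal U$ is the nondegenerate saddle $\mathbf y$.

We can therefore choose a small $p$ for which $\mathbf y$ is the only solution of (22). Take $\psi^0=\psi_p$, and let $J$ be a sufficiently short interval centered at $s$. Then (H1) and (H2) hold, $m=1$, and $\Lambda>0$ by (9). □

### 4.2. Marginal Function

For a target field $\mathbf u_d$, consider the cost $\mathfrak J(\mathbf u)=\frac12\|\mathbf u-\mathbf u_d\|_{\mathbf L^2}^2$. The marginal function $\Phi(\mathcal F,\mathcal G)$ is the infimum of $\mathfrak J$ over weak solutions with force in $\mathcal F$ and boundary control in $\mathcal G$. By [1, Theorem 6], it is lower semi-continuous on bounded closed convex control sets with respect to the one-sided Hausdorff distance.

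Take the data from Theorem 4. By Lemma 5, there is $\chi=\chi_\xi$ with $\chi(\mathbf y_1)=1$. Put $\mathbf g_\theta=\mathbf g+\theta\nabla^\perp\xi$ on $\Gamma_2$.

**Theorem 5** (Discontinuity of the marginal function). *For these data and every sufficiently small $\varepsilon$, there are a smooth profile in $\mathcal Z_\varepsilon$, a number $\theta_*$ and a target $\mathbf u_d$ such that*

$$
0=\Phi(\{\mathbf f\},\{\mathbf g_{\theta_*}\})<\limsup_{\theta\to\theta_*}\Phi(\{\mathbf f\},\{\mathbf g_\theta\}).
$$

**Proof.** Let $Z$ be the profile from Theorem 3 with $\lambda=\Lambda/2$. Solutions for the control $\mathbf g_\theta$ are given by

$$
\psi=\psi^0+\theta\chi+w,\qquad w=\mathcal A(Z(\psi))\in B.\tag{23}
$$

Choose $C_2$ so that $|s_1(\psi^0+w)-s_1|\le C_2\varepsilon$ on $B$. Let $\mathcal M$ be the set of solutions $(\theta,w)$ of (23) with $|\theta|\le5C_2\varepsilon$. It is compact in $\mathbb R\times Y$. Lemma 1 gives $[\chi]<\infty$, so $[\psi-\psi^0]\le C\varepsilon$ on $\mathcal M$.

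*The saddle level determines the solution.* Suppose that two elements of $\mathcal M$ have the same saddle level, and put $v=\psi_1-\psi_2$. By (6),

$$
\int_0^1v\big(\mathbf y_1(\psi_2+tv)\big)\,dt=0,\qquad\text{so}\qquad|v(\mathbf y_1)|\le C\varepsilon^{1/2}\|v\|_{W^{1,4}}.
$$

Then (13) gives $\|v-(\theta_1-\theta_2)\chi\|_Y\le C\varepsilon^{1/2}\|v\|_{W^{1,4}}$. Evaluating at $\mathbf y_1$, we obtain the same bound for $|\theta_1-\theta_2|$. For small $\varepsilon$, this forces $v=0$ and $\theta_1=\theta_2$.

*Every level with $|s-s_1|\le C_2\varepsilon$ is attained.* By (6), $\partial_\theta s_1(\psi^0+\theta\chi+w)\ge\frac12$ for $w\in B$ and $|\theta|\le5C_2\varepsilon$. Hence the equation $s_1(\psi^0+\theta\chi+w)=s$ determines a continuous function $\theta(w)$ on $B$, with $|\theta(w)|\le4C_2\varepsilon$. Schauder's theorem, applied to $w\mapsto\mathcal A(Z(\psi^0+\theta(w)\chi+w))$, gives the required solution.

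By compactness, the saddle level is thus a homeomorphism from $\mathcal M$ onto a set containing $[s_1-C_2\varepsilon,s_1+C_2\varepsilon]$. On this interval, $\theta$ is a continuous function of the level. By Theorem 3, it vanishes at two distinct points. It therefore has a local extremum $\theta_*$ at a level $s_*$ strictly between them. Let $\mathbf u_d$ be the corresponding velocity, so that $\Phi$ vanishes at $\theta_*$.

Suppose that the extremum is a maximum; the other case is symmetric. If solutions with $\theta_k\downarrow\theta_*$, $\theta_k>\theta_*$, had velocities converging to $\mathbf u_d$ in $\mathbf L^2$, compactness of $\mathcal M$ would force their saddle levels to converge to $s_*$. This would give $\theta_k\le\theta_*$ for large $k$, a contradiction. Hence $\liminf_{\theta\downarrow\theta_*}\Phi(\{\mathbf f\},\{\mathbf g_\theta\})>0$. □

**Remark 1.** At this solution, the linearization of (23) in $w$ is not invertible. Otherwise, the implicit function theorem would continue the solution to both sides of $\theta_*$. Its kernel lies in $X$, so by the Fredholm alternative the linearized state operator $\mathbf V_\sigma\to\mathbf V_\sigma'$ is not onto. For singleton control sets, this point is therefore not regular. Thus the assertion of [1, Lemma 6] that every admissible point is regular needs an additional hypothesis, and a small density contrast is not sufficient.

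## 5. Conclusions

For Frolov solutions satisfying (H1) and (H2), saddle points are the only obstruction to uniqueness at small density contrast. They interact with the profile through its Hilbert transform. When $\Lambda>0$ and the saddle levels are distinct interior points of $J$, the same number $\Lambda$ gives the sharp uniqueness thresholds and the sharp exponential rate for the distance between solutions. For constant viscosity, uniform gravity and smooth data, a boundary control can always create such a saddle. The marginal function can then jump at arbitrarily small contrast.

We have not treated degenerate stagnation points, rough profiles on wall streamlines where the force acts, or sharpness when several saddles share a level. The dynamical stability of the solutions in Theorem 3 also remains open.

## Appendix A

**Table A1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $\psi^0$ | stream function of the constant-density flow |
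| $\eta=\bar\rho+\zeta$ | density as a function of the stream function |
| $J$, $\mathcal Z_\varepsilon$ | levels at which $\zeta$ may be rough, and the class of profiles |
| $\mathbf y_j$, $s_j$, $d_j$ | saddle, its level, and its strain rate |
| $\mathcal H$ | truncated Hilbert transform |
| $\mathcal A$, $T_\zeta$ | density-to-stream-function operator and fixed-point map |
| $\kappa$, $\Lambda$ | interaction matrix and interaction number |
| $P_h$ | finite-rank part of the linearization |
| $\Phi$ | marginal function |

## References

1. Baranovskii, E.S.; Lenes, E.; Mallea-Zepeda, E.; Rodríguez, J.; Vásquez, L. Control problem related to 2D Stokes equations with variable density and viscosity. *Symmetry* **2021**, *13*, 2050.
2. Frolov, N.N. Solvability of a boundary problem of motion of an inhomogeneous fluid. *Math. Notes* **1993**, *53*, 650–656.
3. Santos, M.M. Stationary solution of the Navier–Stokes equations in a 2D bounded domain for incompressible flow with discontinuous density. *Z. Angew. Math. Phys.* **2002**, *53*, 661–675.
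4. He, Z.; Liao, X. Solvability of the two-dimensional stationary incompressible inhomogeneous Navier–Stokes equations with variable viscosity coefficient. *arXiv* **2020**, arXiv:2005.13277.
5. Illarionov, A.A. Optimal boundary control of steady-state flow of a viscous inhomogeneous incompressible fluid. *Math. Notes* **2001**, *69*, 614–624.
6. Vitoriano e Silva, F. On the steady viscous flow of a nonhomogeneous asymmetric fluid. *Ann. Mat. Pura Appl.* **2013**, *192*, 665–672.
7. Leblond, A. Well-posedness of the Stokes-transport system in bounded domains and in the infinite strip. *J. Math. Pures Appl.* **2022**, *158*, 120–143.
8. Van Hove, L. The occurrence of singularities in the elastic frequency distribution of a crystal. *Phys. Rev.* **1953**, *89*, 1189–1193.
9. Andersson, J.; Weiss, G.S. Cross-shaped and degenerate singularities in an unstable elliptic free boundary problem. *J. Differ. Equ.* **2006**, *228*, 633–640.
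10. Rump, S.M. Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra Appl.* **1997**, *266*, 1–42.
11. Galdi, G.P. *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*, 2nd ed.; Springer: New York, NY, USA, 2011.
12. Amann, H. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. *SIAM Rev.* **1976**, *18*, 620–709.
13. Gazzola, F.; Grunau, H.-C.; Sweers, G. *Polyharmonic Boundary Value Problems*; Springer: Berlin/Heidelberg, Germany, 2010.
14. Lax, P.D. A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations. *Commun. Pure Appl. Math.* **1956**, *9*, 747–766.
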